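# On the Minimax Regret of Online Control: Smooth Convex Costs under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system with $d$ states and $k$ inputs, driven by centered Gaussian noise, under adversarially chosen convex costs. Without curvature assumptions on the costs, the best known regret against linear feedback is $\tilde O(\sqrt T)$. We show that for smooth costs this rate can be improved on every system. If the first $s$ derivatives of the costs are Lipschitz, the minimax regret over systems is $T^{p/(2p+2s)}$ up to a factor $\log T$, where $p=\min\{d,k\}$. We also identify the systems on which smooth convex costs admit $O(\log T)$ regret: they are exactly the controllable systems with a single input.

## 1 Introduction

In online control, a learner steers a dynamical system while an adversary chooses the costs, each of which is revealed only after the learner has acted. Performance is measured by regret against the best linear feedback gain. Cohen et al. (2018) posed this problem for known linear dynamics, Gaussian noise, and quadratic costs. They proved a regret bound of $O(\sqrt T)$ and asked whether it can be improved.

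Later work established two regimes. General convex costs admit regret $\tilde O(\sqrt T)$ (Agarwal et al., 2019a; Cassel et al., 2022; Ito and Tsuchiya, 2024). Strongly convex costs admit polylogarithmic regret (Agarwal et al., 2019b; Akbari et al., 2019; Foster and Simchowitz, 2020; Simchowitz et al., 2020; Simchowitz, 2020). These are the two familiar rates of online convex optimization, so it is natural to expect that both are tight.

However, the usual $\Omega(\sqrt T)$ lower bound uses linear costs, and under centered noise a linear cost has expectation zero under every linear gain. An adversary who wants to distinguish two gains must use a cost that bends somewhere, and the noise then carries the state to the place where it bends. To our knowledge, neither a rate below $\sqrt T$ nor a matching lower bound was known for smooth convex costs in this model.

In this paper, we determine the minimax rate. There are three obstacles:

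1. The expected cost need not be strongly convex, or even uniformly exp-concave, in the policy parameters.
2. Convex parameterizations of the policy introduce directions for which our curvature estimate does not hold.
3. Changing the policy perturbs later states, and the standard estimate of this effect already costs $\sqrt T$.

For convex costs with $s$ Lipschitz derivatives, we obtain regret $O(T^{p/(2p+2s)}\log T)$ on every system, and we prove that the exponent is optimal in the worst case. For instance, with one input and Lipschitz gradients the rate is $T^{1/4}$. If a single-input system is also controllable, the regret drops to $O(\log T)$, whereas every other stabilizable system forces polynomial regret. The main tool is an inequality that bounds the slope of a Gaussian average of a convex function by a fractional power of its Bregman divergence. The power depends on the rank of the perturbation. Our algorithm regresses a virtual control on a virtual state and plays the resulting gain, which keeps this rank at most $p$ and keeps the state covariance bounded.

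Our analysis draws on several earlier ideas. We parameterize policies by their responses to disturbances (Anderson et al., 2019; Agarwal et al., 2019a). The extraction of a gain from a covariance, and the stability argument for slowly varying gains, are due to Cohen et al. (2018). Our update is a variant of the online Newton step (Hazan et al., 2007), and we measure its movement in an adaptive norm, as Simchowitz (2020) does for strongly convex costs. The logarithmic bound uses the follow-the-leader argument (Kalai and Vempala, 2005) and the self-bounding property of smooth functions (Srebro et al., 2010). It parallels the fast rates of Huang et al. (2017) on curved decision sets. The new ingredients are the two curvature estimates (Lemmas 5.2 and 5.6) and the hard costs (Lemma 5.5).

The model is described in §2 and the algorithms in §3. We state the results in §4 and reduce them to lemmas in §5. The proofs are completed in §A–§D.

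**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|M\|_H^2=\operatorname{Tr}(M^\top HM)$. The Bregman divergence of $c$ is $\mathcal B_c(z',z)=c(z')-c(z)-\langle\nabla c(z),z'-z\rangle$. The letter $C$ denotes a positive constant that may change between occurrences and never depends on $T$ or on the costs. We assume $T\ge2$.

## 2 Background

We define the regret in §2.1 and a convex parameterization of policies in §2.2.

### 2.1 Online Control

The state $x_t\in\mathbb R^d$ and the control $u_t\in\mathbb R^k$ satisfy
$$x_1=w_1,\qquad x_{t+1}=Ax_t+Bu_t+w_{t+1},$$
where $A$ and $B$ are known and the $w_t$ are independent $N(0,I)$ vectors. Any known positive definite noise covariance reduces to this case by a change of coordinates. We set $z_t=(x_t,u_t)$, $n=d+k$, and $p=\min\{d,k\}$.

For an integer $s\ge1$, let $\mathcal C_s$ be the class of convex functions $c:\mathbb R^n\to\mathbb R$ such that $\nabla c,\dots,\nabla^sc$ are $1$-Lipschitz. Thus $\mathcal C_1$ is the usual class of smooth convex functions. The costs $c_1,\dots,c_T\in\mathcal C_s$ are fixed in advance. In round $t$, the learner observes $x_t$, chooses $u_t$, and then observes the function $c_t$.

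For a gain $K\in\mathbb R^{k\times d}$, let $F_K=A-BK$ and $L_K=\binom{I}{-K}$, and let $z_t^K$ be the trajectory of the policy $u=-Kx$. Given $\kappa\ge1$ and $\rho\in(0,1)$, the comparator class is
$$\mathcal K=\{K:\|L_KF_K^j\|\le\kappa\rho^j\text{ for all }j\ge0\},$$
which we assume is nonempty. For suitable $\kappa$ and $\rho$, it contains any given class of strongly stable gains in the sense of Cohen et al. (2018). As in that work, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,c_t(z_t)-\min_{K\in\mathcal K}\sum_{t=1}^T\mathbb E\,c_t(z^K_t).$$
The minimax regret $\mathfrak R_T(A,B)$ is the infimum, over all possibly randomized learners, of the supremum of $\mathrm{Reg}_T$ over costs in $\mathcal C_s$.

Our upper bounds rely on the form of this benchmark. If the comparator could add a constant offset to its control, or be chosen after the noise is seen, linear costs would force regret of order $\sqrt T$.

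### 2.2 System Responses

A response is a matrix $\Phi=(\Phi^{[0]},\dots,\Phi^{[T-1]})$ with blocks in $\mathbb R^{n\times d}$. The subscripts $x$ and $u$ select its first $d$ and last $k$ rows. Let $\mathcal F$ be the compact convex set of responses with
$$\Phi_x^{[0]}=I,\qquad\Phi_x^{[j+1]}=A\Phi_x^{[j]}+B\Phi_u^{[j]},\qquad\|\Phi^{[j]}\|\le\kappa\rho^j.\tag{2.1}$$
The last constraint implies $\|\Phi\|_{\rm F}\le R$, where $R=\kappa\sqrt d/(1-\rho)$.

Each $K\in\mathcal K$ defines a response $\Phi^K\in\mathcal F$ with blocks $L_KF_K^j$. Let $\Phi^K_t$ be $\Phi^K$ with the blocks $j\ge t$ set to zero. Let $v_t=(w_t,\dots,w_{t-T+1})$, where the entries with nonpositive index are additional independent $N(0,I)$ vectors. Then $z_t^K=\Phi_t^Kv_t$.

## 3 Algorithm

We give an algorithm for general systems in §3.1 and one for controllable single-input systems in §3.2. Both play $u_t=-K_tx_t$, where $K_t$ is a deterministic function of $c_1,\dots,c_{t-1}$. Hence $x_t\sim N(0,X_t)$, where
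$$X_1=I,\qquad X_{t+1}=F_{K_t}X_tF_{K_t}^\top+I.\tag{3.1}$$
All trajectories are then centered, so subtracting an affine function from $c_t$ changes neither the algorithms nor their regret. In the upper bounds we therefore assume that $c_t(0)=0$ and $\nabla c_t(0)=0$.

### 3.1 Newton Algorithm

Set $\alpha=T^{-p/(2p+2s)}$ and $H_0=\alpha^{-1}I\in\mathbb R^{n\times n}$, and choose any $\Phi_1\in\mathcal F$. In round $t$, form
$$\hat\Phi_t=\big(\Phi_t^{[0]},\Phi_{t-1}^{[1]},\dots,\Phi_1^{[t-1]},0,\dots,0\big).$$
In the virtual trajectory $\hat z_t=(\hat x_t,\hat u_t)=\hat\Phi_tv_t$, each disturbance is handled by the response that was current when it arrived. The learner plays the gain obtained by regressing $\hat u_t$ on $\hat x_t$:
$$\hat X_t=\hat\Phi_{t,x}\hat\Phi_{t,x}^\top,\qquad\Lambda_t=\hat\Phi_{t,x}^\top\hat X_t^{-1},\qquad K_t=-\hat\Phi_{t,u}\Lambda_t.\tag{3.2}$$
After observing $c_t$, it computes
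$$\Gamma_t=\mathbb E[\nabla c_t(z_t)x_t^\top],\qquad\Xi_t=\hat\Phi_t-L_{K_t}\hat\Phi_{t,x},\qquad G_t=\Gamma_t\big(\Lambda_t^\top+2\alpha\Gamma_t^\top\Xi_t\big),\tag{3.3}$$
and updates
$$H_t=H_{t-1}+\alpha\Gamma_t\Gamma_t^\top,\qquad\Phi_{t+1}=\operatorname*{argmin}_{\Phi\in\mathcal F}\Big\{\langle G_t,\Phi\rangle+\tfrac12\|\Phi-\Phi_t\|_{H_t}^2\Big\}.\tag{3.4}$$
The first term of $G_t$ acts as a gradient, and the second shrinks the regression residual $\Xi_t$. Each round requires one integral against the known law $N(0,X_t)$ and one convex program of size polynomial in $n$ and $T$.

### 3.2 Leader Algorithm

For a stabilizing $K$, let $X_K=\sum_{j\ge0}F_K^j(F_K^j)^\top$. Define
$$\mathcal K_R=\Big\{K:\sum_{j\ge0}\|L_KF_K^j\|_{\rm F}^2\le R^2\Big\}\supseteq\mathcal K.$$
This set is bounded, is closed by Fatou's lemma, and consists of stabilizing gains. Let $c_0(z)=\lambda\|z\|^2$ for a constant $\lambda\ge1$. With $\xi\sim N(0,I_d)$, the algorithm sets, for $t\ge0$,
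$$f_t(K)=\mathbb E\,c_t(L_KX_K^{1/2}\xi),\qquad K_{t+1}\in\operatorname*{argmin}_{K\in\mathcal K_R}\sum_{i=0}^tf_i(K).\tag{3.5}$$

## 4 Main Results

We begin with the stability of the Newton algorithm. We then give the minimax rate and characterize the systems with logarithmic regret.

### 4.1 Stability Guarantee

The regression step bounds the true covariance by the virtual one, however quickly the gains change.

**Lemma 4.1.** For all $t\le T$, the Newton algorithm satisfies
$$I\preceq X_t\preceq\hat X_t\preceq R^2I,\qquad\|L_{K_t}\|\le R,\qquad\mathbb E\|z_t\|^2\le R^2,\qquad\|\Gamma_t\|_{\rm F}\le R^2.$$

*Proof.* The proof is in §5.1. ∎

### 4.2 Minimax Regret

**Theorem 4.2.** For every system and all costs in $\mathcal C_s$, the Newton algorithm satisfies
$$\mathrm{Reg}_T\le C\,T^{p/(2p+2s)}\log T,$$
where $C$ depends only on $d,k,s,\kappa$, and $\rho$.

*Proof.* The proof is in §5.2. ∎

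The lower bound applies to systems with $r$ outputs that are unaffected by $r$ of the input directions.

**Condition 4.3 (Decoupling of order $r$).** There exist a stabilizing gain $K_0$, a matrix $P\in\mathbb R^{r\times d}$ with orthonormal rows, a matrix $U\in\mathbb R^{k\times r}$ with orthonormal columns, and $\ell\in\{1,2,\dots,\infty\}$ such that $F=F_{K_0}$ satisfies
$$PF^jBU=0\ \ (j\ge0),\qquad PF^jB=0\ \ (0\le j<\ell-1),\qquad PF^j=0\ \ (j\ge\ell).$$

The last two requirements say that $K_0$ removes from $Px_t$ all the noise that a causal controller can remove.

**Theorem 4.4.** Under Condition 4.3, the gains $K_0\pm UP/2$ are stabilizing. If both belong to $\mathcal K$, then
$$\mathfrak R_T(A,B)\ge C^{-1}T^{r/(2r+2s)}.$$

*Proof.* The proof is in §5.3. ∎

Condition 4.3 holds with $r=p$, $K_0=0$, and $\ell=1$ whenever $A=0$ and $\operatorname{rank}B\le d-p$. Taking $B=0$ gives the following statement in all dimensions.

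**Corollary 4.5.** Fix $d,k,s\ge1$, $\kappa\ge2$, and $\rho\in(0,1)$. With the supremum taken over systems for which $\mathcal K$ is nonempty,
$$C^{-1}T^{p/(2p+2s)}\le\sup_{A,B}\mathfrak R_T(A,B)\le C\,T^{p/(2p+2s)}\log T.$$

Polynomial regret is not caused only by a lack of control authority. The fully actuated system $A=0$, $B=I$ with $d=k=2r$ satisfies Condition 4.3 of order $r$.

### 4.3 Logarithmic Regret

**Theorem 4.6.** Let $(A,B)$ be stabilizable and let $s\ge1$.

(a) Suppose that $k=1$ and $(A,B)$ is controllable. For every $\kappa$ and $\rho$, there are constants $\lambda$ and $C$, depending only on $A,B,\kappa,\rho$, such that the leader algorithm satisfies $\mathrm{Reg}_T\le C\log T$ for all costs in $\mathcal C_s$.

(b) For every other system, there exist $\kappa$ and $\rho$ such that $\mathfrak R_T(A,B)\ge C^{-1}T^{1/(2+2s)}$ for all $T$.

*Proof.* The proof is in §5.4 and §D. ∎

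For a sufficiently large comparator class, Theorems 4.2 and 4.6 determine the regret exponent of every single-input system. For an individual system with several inputs, the exponents in Theorems 4.2 and 4.4 may differ, and we do not determine the exact one.

## 5 Proof Sketch

This section derives the theorems from six lemmas. The longer proofs are given in full in the appendix.

### 5.1 Proof of Stability Guarantee

*Proof of Lemma 4.1.* The first block of $\hat\Phi_{t,x}$ is $I$, and $\|\hat\Phi_t\|_{\rm F}\le R$. Hence $I\preceq\hat X_t\preceq R^2I$ and $\|\Lambda_t\|\le1$. Since $L_{K_t}=\hat\Phi_t\Lambda_t$, we have $\|L_{K_t}\|\le R$ and $\mathbb E[\hat z_t\mid\hat x_t]=L_{K_t}\hat x_t$. The latter identity gives
$$L_{K_t}\hat X_tL_{K_t}^\top\preceq\operatorname{Cov}(\hat z_t).\tag{5.1}$$
By (2.1), $\hat x_{t+1}=A\hat x_t+B\hat u_t+w_{t+1}$, so (5.1) implies $\hat X_{t+1}\succeq F_{K_t}\hat X_tF_{K_t}^\top+I$. Induction with (3.1) yields $I\preceq X_t\preceq\hat X_t$. Then (5.1) gives $\mathbb E\|z_t\|^2\le R^2$, and $\|\nabla c_t(z)\|\le\|z\|$ gives the bound on $\Gamma_t$. ∎

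### 5.2 Proof of Upper Bound

The first lemma shows that a fixed fraction of the difference between two states cannot be predicted from one of them.

**Lemma 5.1.** Let $x=w+y$ and $x'=w+y'$, where $(y,y')$ is centered Gaussian and $w\sim N(0,I)$ is independent of it. If $\operatorname{Cov}(x)\preceq R^2I$, then
$$\operatorname{Cov}(x'-x)\preceq2R^2\operatorname{Cov}(x'\mid x).$$

*Proof.* Fix a vector $a$ and write $a^\top(x'-x)=b^\top x+e$ with $e$ independent of $x$. Then $\operatorname{Var}(e)=a^\top\operatorname{Cov}(x'\mid x)a$. Since $e+b^\top w$ is independent of $w$, we have $\operatorname{Var}(e)\ge\|b\|^2$. Therefore
$$\operatorname{Var}(a^\top(x'-x))\le R^2\|b\|^2+\operatorname{Var}(e)\le2R^2\operatorname{Var}(e).\qquad∎$$

The next lemma is the source of the exponent. From now on, let
$$q=2+p/s.$$

**Lemma 5.2 (Curvature from noise).** Let $c\in\mathcal C_s$, and let $\xi,\zeta\sim N(0,I_d)$ be independent. Let $L,N,V\in\mathbb R^{n\times d}$ and $M\in\mathbb R^{d\times d}$ have norm at most $R'$, and suppose that $\operatorname{rank}N\le p$. Define
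$$z=L\xi,\quad z'=z+N\xi+V(\zeta+M\xi),\quad\Gamma=\mathbb E[\nabla c(z)\xi^\top],\quad D=\mathbb E\,\mathcal B_c(z',z).$$
Then $\|\Gamma^\top N\|_{\rm F}+\|\Gamma^\top V\|_{\rm F}\le CD^{1/q}$, where $C$ depends only on $d,k,s$, and $R'$.

*Proof.* The proof is in §A. ∎

Fix $K\in\mathcal K$ and set $\hat\Delta_t=\hat\Phi_t-\Phi_t^K$. The two lemmas above bound the regret of one round by a quadratic function of $\hat\Delta_t$.

**Lemma 5.3.** For every $t\le T$,
$$\mathbb E\,c_t(z_t)-\mathbb E\,c_t(z_t^K)\le\langle G_t,\hat\Delta_t\rangle-\alpha\|\Gamma_t^\top\hat\Delta_t\|_{\rm F}^2+C\alpha^{q/(q-2)}.$$

*Proof.* The proof is in §B.1. ∎

The Newton update controls the sum of these functions, although $\hat\Phi_t$ contains blocks of earlier iterates.

**Lemma 5.4.** We have
$$\sum_{t=1}^T\Big(\langle G_t,\hat\Delta_t\rangle-\alpha\|\Gamma_t^\top\hat\Delta_t\|_{\rm F}^2\Big)\le C\alpha^{-1}\log T.$$

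*Proof.* The proof is in §B.2. ∎

*Proof of Theorem 4.2.* Since $q/(q-2)=1+2s/p$, Lemmas 5.3 and 5.4 give
$$\mathrm{Reg}_T\le C\alpha^{-1}\log T+CT\alpha^{1+2s/p}.$$
By the choice of $\alpha$, both $\alpha^{-1}$ and $T\alpha^{1+2s/p}$ equal $T^{p/(2p+2s)}$. ∎

### 5.3 Proof of Lower Bound

We use a cost that is affine along a segment of gains, except on a small ball.

**Lemma 5.5.** For $r,s\ge1$, there is a constant $C$ with the following property. For every $\delta\in(0,1]$, there is a smooth convex function $h:\mathbb R^r\times\mathbb R^r\to[0,\infty)$ whose derivatives of orders $2,\dots,s+1$ are bounded by $C$, such that $h(\cdot,0)$ is even and, for $|m|\le1/2$,
$$h(y,my)\le h(y,0)+m\delta^s\theta(y)+C\delta^{2s}\mathbf 1\{\|y\|\le4\delta\}.\tag{5.2}$$
Here $0\le\theta(y)\le\|y\|$, and $\theta(y)=\|y\|$ when $\|y\|\ge3$.

*Proof.* The proof is in §C. ∎

*Proof of Theorem 4.4.* Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, and set
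$$c_t(x,u)=\beta\,h\big(Px,\sigma_tU^\top(u+K_0x)\big).$$
For a small constant $\beta>0$ independent of $\delta$, these costs lie in $\mathcal C_s$. Let $y_t=\sum_{j<t}PF^jw_{t-j}$, a centered Gaussian vector with covariance at least $I$.

Consider any learner. The sign $\sigma_t$ is independent of $z_t$, so convexity gives $\mathbb E\,c_t(z_t)\ge\beta\,\mathbb E\,h(Px_t,0)$, where the expectations include the signs. Moreover,
$$Px_t=y_t+\sum_{j=0}^{t-2}PF^jB(u_{t-1-j}+K_0x_{t-1-j}).$$
By Condition 4.3, the sum is determined by the history up to round $t-\ell$, while $y_t$ depends only on later noise. If $\ell=\infty$, the sum vanishes. In both cases the two terms are independent. Since $y_t$ is symmetric and $h(\cdot,0)$ is even and convex,
$$\mathbb E\,c_t(z_t)\ge\beta\,\mathbb E\,h(y_t,0).\tag{5.3}$$

Now let $K=K_0-mUP$ with $m=\pm1/2$. Since $PF^jBU=0$ for all $j$,
$$F_K^j=F^j+m\sum_{i<j}F^iBUPF^{j-1-i}.$$
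Thus $K$ is stabilizing and $PF_K^j=PF^j$. It follows that $c_t(z_t^K)=\beta h(y_t,\sigma_tmy_t)$.

The covariance bound on $y_t$ gives $\theta_t:=\mathbb E\,\theta(y_t)\ge C^{-1}$ and $\mathbb P(\|y_t\|\le4\delta)\le C\delta^r$. Choose $m$ with sign opposite to $\sum_t\sigma_t\theta_t$. By (5.2), (5.3), and Khintchine's inequality, the regret averaged over the signs is at least
$$\frac{\beta\delta^s}{2}\,\mathbb E\Big|\sum_t\sigma_t\theta_t\Big|-CT\delta^{2s+r}\ge C^{-1}\delta^s\sqrt T-CT\delta^{2s+r}.$$
Take $\delta^{s+r}$ to be a small constant multiple of $T^{-1/2}$. The right-hand side is then at least $C^{-1}T^{r/(2r+2s)}$, and some fixed sign sequence attains at least the average. ∎

### 5.4 Proof of Logarithmic Regret

On a controllable single-input system, the average cost of two distinct gains can be reduced by a factor that does not depend on the cost function.

**Lemma 5.6.** Suppose that $k=1$ and $(A,B)$ is controllable. There is $\gamma>0$ such that for all $K,K'\in\mathcal K_R$, some $K''\in\mathcal K_R$ has the following property. For every convex $c\ge0$ of at most quadratic growth with $c(0)=0$, the function $f(K)=\mathbb E\,c(L_KX_K^{1/2}\xi)$ satisfies
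$$f(K'')\le\big(1-\gamma\|K-K'\|^2\big)\frac{f(K)+f(K')}2.$$

*Proof.* The proof is in §D.1. ∎

The cumulative cost therefore grows quadratically away from its minimizer, with a modulus proportional to its own value. In §D.2 we deduce Theorem 4.6(a) from this fact.

*Proof of Theorem 4.6(b).* Any two stabilizing gains belong to $\mathcal K$ for suitable $\kappa$ and $\rho$. By Theorem 4.4, it suffices to verify Condition 4.3 with $r=1$.

If the system is not controllable, let $P$ be a unit row orthogonal to the reachable subspace. Take any stabilizing $K_0$, any unit vector $U$, and $\ell=\infty$.

Suppose instead that it is controllable and $k\ge2$. We use the normal form of Brunovský (1970). After a change of state coordinates and a substitution $u=-K_0x+S\bar u$ with $S$ invertible, the noiseless system consists of $\operatorname{rank}B\ge1$ decoupled shift registers. Register $i$ is fed by $\bar u_i$ alone, and any remaining inputs have no effect. In particular, $F_{K_0}$ is nilpotent. Let $\ell$ be the length of the first register, let $P$ be the normalized functional that reads its last cell, and let $U$ be the normalized second column of $S$. These choices satisfy Condition 4.3. ∎

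## A Proof of Lemma 5.2

The left-hand side of the claimed inequality is bounded by a constant. It therefore suffices to bound it by $C\varepsilon$ whenever $\varepsilon\in(0,1/2]$ and $D\le\varepsilon^q$. Define
$$g(\xi)=\nabla c(L\xi)-\nabla c(0),\qquad\psi=N^\top g,\qquad\Theta=N^\top\Gamma=\mathbb E[\psi(\xi)\xi^\top].$$
Let $\Delta(\xi)=N\xi+V(\zeta+M\xi)$ and $b(\xi)=\mathbb E_\zeta\,\mathcal B_c(L\xi+\Delta(\xi),L\xi)$. Then $b\ge0$ and $\mathbb E\,b(\xi)=D$.

**Step 1: A pointwise inequality.** For any $z,z',z''$, convexity and smoothness give
$$c(z')\ge c(z'')+\langle\nabla c(z''),z'-z''\rangle,\qquad c(z)\le c(z'')+\langle\nabla c(z''),z-z''\rangle+\tfrac12\|z-z''\|^2.$$
Subtracting, we obtain
$$\langle\nabla c(z'')-\nabla c(z),z'-z\rangle\le\mathcal B_c(z',z)+\tfrac12\|z-z''\|^2.$$
Fix $\xi,y\in\mathbb R^d$. Apply this inequality to $(z,z',z'')=(L\xi,L\xi+\Delta(\xi),Ly)$, and again with $\xi$ and $y$ exchanged. Since $|\langle g(y)-g(\xi),\Delta(y)-\Delta(\xi)\rangle|\le C\|y-\xi\|^2$, the two bounds yield
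$$\mathbb E_\zeta\big|\langle g(y)-g(\xi),\Delta(\xi)\rangle\big|\le b(\xi)+b(y)+C\|y-\xi\|^2.$$
The inner product on the left equals $a+e^\top\zeta$, where
$$e=V^\top(g(y)-g(\xi)),\qquad a=\langle\psi(y)-\psi(\xi),\xi\rangle+e^\top M\xi.$$
By Jensen's inequality and symmetry, $\mathbb E|a+e^\top\zeta|\ge\max\{|a|,\sqrt{2/\pi}\,\|e\|\}$. Define
$$Z(\xi,y)=\|V^\top(g(y)-g(\xi))\|+|\langle\psi(y)-\psi(\xi),\xi\rangle|.$$
Using also the Lipschitz continuity of $g$, we conclude that
$$Z(\xi,y)\le C(1+\|\xi\|)\min\big\{\|y-\xi\|,\ b(\xi)+b(y)+\|y-\xi\|^2\big\}.\tag{A.1}$$

**Step 2: A correlated Gaussian pair.** Let $\xi,\nu\sim N(0,I_d)$ be independent. Set $y=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon\nu$ and $\Omega=1+\|\xi\|+\|\nu\|$. Then $y\sim N(0,I_d)$ and $\|y-\xi\|\le\varepsilon\Omega$, so
$$Z(\xi,y)\le C\Omega^3\big(\varepsilon^2+\min\{\varepsilon,b(\xi)+b(y)\}\big).$$
The $(q-1)$th moment of the minimum is at most $2\varepsilon^{q-2}D\le2\varepsilon^{2(q-1)}$. Since $q-1>1$ and $\Omega$ has all moments, Hölder's inequality gives
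$$\mathbb E[\Omega^2Z(\xi,y)]\le C\varepsilon^2.\tag{A.2}$$
Because $\mathbb E[\nu\mid\xi]=0$ and $\mathbb E[\nu\mid y]=\varepsilon y$, we have $\mathbb E[V^\top(g(y)-g(\xi))\nu^\top]=\varepsilon V^\top\Gamma$. Hence (A.2) gives $\|\Gamma^\top V\|_{\rm F}\le C\varepsilon$.

It remains to bound $\Theta$. For $Q\in\mathbb R^{d\times d}$ with $\|Q\|_{\rm F}\le1$, let $h_Q(\xi)=\xi^\top Q\xi-\operatorname{Tr}Q$. Write
$$\xi=\sqrt{1-\varepsilon^2}\,y-\varepsilon\nu',\qquad\nu=\varepsilon y+\sqrt{1-\varepsilon^2}\,\nu',$$
where $\nu'$ is standard Gaussian and independent of $y$. Expanding the product gives
$$\mathbb E[\xi\,(\nu^\top Q\xi)\mid y]=\varepsilon(1-\varepsilon^2)\big(h_Q(y)y-Qy\big)+\varepsilon^3Q^\top y.$$
Consequently,
$$\mathbb E\big[\langle\psi(y)-\psi(\xi),\xi\rangle\,\nu^\top Q\xi\big]=\varepsilon(1-\varepsilon^2)\Big(\mathbb E[\langle\psi(\xi),\xi\rangle h_Q(\xi)]-\langle\Theta,Q\rangle\Big)+\varepsilon^3\langle\Theta,Q^\top\rangle.$$
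By (A.2) and $\|\Theta\|_{\rm F}\le C$, we obtain
$$\big|\langle\Theta,Q\rangle-\mathbb E[\langle\psi(\xi),\xi\rangle h_Q(\xi)]\big|\le C\varepsilon.\tag{A.3}$$

For antisymmetric $Q$ we have $h_Q=0$, so $\|\Theta-\Theta^\top\|_{\rm F}\le C\varepsilon$. Let $\Pi$ be the orthogonal projection onto a $p$-dimensional subspace that contains the range of $N^\top$. Then $\psi=\Pi\psi$ and $\Theta=\Pi\Theta$. Hence $\Theta(I-\Pi)=(\Theta-\Theta^\top)(I-\Pi)$ has norm at most $C\varepsilon$. We are left with bounding $\langle\Theta,Q\rangle$ for $Q=\Pi Q\Pi$.

**Step 3: Contraction in $p$ directions.** For $a\in[0,1]$, let
$$\xi_a=a\Pi\xi+(I-\Pi)\xi,\qquad\phi(a)=\langle\psi(\xi_a),\xi\rangle.$$
As functions of $\Pi\xi$, the variable $\phi(0)$ is odd and $h_Q(\xi)$ is even. Thus $\mathbb E[\phi(0)h_Q(\xi)]=0$. Let $\Omega_0=1+\|\xi\|$. By (A.3), the lemma follows once we show that
$$\mathbb E\big[\Omega_0^2\,|\phi(1)-\phi(0)|\big]\le C\varepsilon.\tag{A.4}$$

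For $a>0$, the density of $\xi_a$ is at most $a^{-p}$ times that of $\xi$. Hence $\mathbb E\,b(\xi_a)\le a^{-p}\varepsilon^q$. Moreover, $\langle\psi(\xi_{a'})-\psi(\xi_a),\xi_a\rangle=a(\phi(a')-\phi(a))$, so (A.1) gives
$$|\phi(a')-\phi(a)|\le C\Omega_0^3\,a^{-1}\big(b(\xi_a)+b(\xi_{a'})+(a'-a)^2\big).$$
Suppose that $a\le a'\le\min\{2a,1\}$. Divide $[a,a']$ into $J$ equal parts and apply the last inequality to each part. This yields
$$\mathbb E\big[\Omega_0^{-3}|\phi(a')-\phi(a)|\big]\le C\big(Ja^{-p-1}\varepsilon^q+a/J\big).$$
If $a^{1+p/2}\ge\varepsilon^{q/2}$, the choice $J=\lceil a^{1+p/2}\varepsilon^{-q/2}\rceil$ bounds the left-hand side by $Ca^{-p/2}\varepsilon^{q/2}$. Otherwise, the same bound follows from $|\phi(a')-\phi(a)|\le C\Omega_0^2a$. Summing over dyadic intervals, we obtain
$$\mathbb E\big[\Omega_0^{-3}|\phi(1)-\phi(a)|\big]\le Ca^{-p/2}\varepsilon^{q/2},\qquad0<a\le1.\tag{A.5}$$

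To reach $a=0$, we use the smoothness of $c$. The function $\phi^{(s-1)}$ is $C\Omega_0^{s+1}$-Lipschitz, so for $a\le1/s$,
$$\Big|\sum_{i=0}^s(-1)^i\binom si\phi(ia)\Big|\le C\Omega_0^{s+1}a^s.$$
The coefficients sum to zero, so we may subtract $\phi(1)$ from each $\phi(ia)$. Therefore $\Upsilon=\Omega_0^{-(s+2)}|\phi(1)-\phi(0)|$ satisfies, for a constant $C_0$,
$$\Upsilon\le C_0\Big(a^s+\sum_{i=1}^s\Omega_0^{-3}|\phi(1)-\phi(ia)|\Big).$$
By (A.5) and Markov's inequality,
$$\mathbb P(\Upsilon>2C_0a^s)\le Ca^{-s-p/2}\varepsilon^{q/2}=C(\varepsilon/a^s)^{q/2}.$$
Since $\Upsilon\le C$ always, it follows that $\mathbb P(\Upsilon>\tau)\le C(\varepsilon/\tau)^{q/2}$ for all $\tau>0$. Fix $m\in(1,q/2)$. Integrating the tail bound gives $(\mathbb E\Upsilon^m)^{1/m}\le C\varepsilon$. Hölder's inequality then gives $\mathbb E[\Omega_0^{s+4}\Upsilon]\le C\varepsilon$, which is (A.4). ∎

## B Proof of Auxiliary Lemmas in §5.2

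### B.1 Proof of Lemma 5.3

We couple the learner's state to the virtual trajectory. By Lemma 4.1, $X_t-X_t\hat X_t^{-1}X_t\succeq0$. Let $\eta$ be an independent centered Gaussian vector with this covariance, and set
$$\tilde x=X_t\hat X_t^{-1}\hat x_t+\eta,\qquad\tilde z=L_{K_t}\tilde x.$$
Then $\operatorname{Cov}(\tilde x)=X_t$, so $\tilde z$ has the law of $z_t$. Also, $\mathbb E[v_t\mid\tilde x]=\Lambda_t\tilde x$. Since $L_{K_t}=\hat\Phi_t\Lambda_t$, this gives $\mathbb E[\tilde z-z_t^K\mid\tilde x]=\hat\Delta_t\Lambda_t\tilde x$. With $D=\mathbb E\,\mathcal B_{c_t}(z_t^K,\tilde z)$, we obtain
$$\mathbb E\,c_t(z_t)-\mathbb E\,c_t(z_t^K)=\langle\Gamma_t\Lambda_t^\top,\hat\Delta_t\rangle-D.\tag{B.1}$$

Let $Y=\hat\Delta_{t,x}$ and $S=\operatorname{Cov}(x_t^K\mid\tilde x)$. Since $\tilde x$ is a function of $\hat x_t$ and independent noise, $S\succeq\operatorname{Cov}(x_t^K\mid\hat x_t)$. Lemma 5.1 therefore gives $YY^\top\preceq2R^2S$. Hence $Y=S^{1/2}Y'$ for some $Y'$ with $\|Y'\|\le2R$.

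Write $\tilde x=X_t^{1/2}\xi$. Given $\xi$, the vector $x_t^K-\tilde x$ is Gaussian with mean $-Y\Lambda_tX_t^{1/2}\xi$ and covariance $S$. Furthermore,
$$z_t^K-\tilde z=(L_K-L_{K_t})\tilde x+L_K(x_t^K-\tilde x).$$
Thus $(\tilde z,z_t^K)$ has the law of the pair $(z,z')$ in Lemma 5.2, with
$$L=L_{K_t}X_t^{1/2},\quad N=(L_K-L_{K_t})X_t^{1/2},\quad V=L_KS^{1/2},\quad M=-Y'\Lambda_tX_t^{1/2}.$$
These matrices are bounded by Lemma 4.1 and $S\preceq R^2I$. We also have $\operatorname{rank}N=\operatorname{rank}(K-K_t)\le p$. The matrix $\Gamma$ of Lemma 5.2 satisfies $\Gamma_t=\Gamma X_t^{1/2}$, and
$$\hat\Delta_t-\Xi_t=(L_{K_t}-L_K)\hat\Phi_{t,x}+L_KY=-NX_t^{-1/2}\hat\Phi_{t,x}+VY'.$$
Lemma 5.2 therefore gives $\|\Gamma_t^\top(\hat\Delta_t-\Xi_t)\|_{\rm F}\le CD^{1/q}$. Since $2\langle a,b\rangle\ge\|a\|_{\rm F}^2-\|a-b\|_{\rm F}^2$, it follows that
$$2\langle\Gamma_t^\top\hat\Delta_t,\Gamma_t^\top\Xi_t\rangle\ge\|\Gamma_t^\top\hat\Delta_t\|_{\rm F}^2-CD^{2/q}.$$
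By (3.3), the right-hand side of (B.1) is at most
$$\langle G_t,\hat\Delta_t\rangle-\alpha\|\Gamma_t^\top\hat\Delta_t\|_{\rm F}^2+C\alpha D^{2/q}-D.$$
The lemma follows because $\sup_{D\ge0}(\beta D^{2/q}-D)\le\beta^{q/(q-2)}$ for every $\beta>0$. ∎

### B.2 Proof of Lemma 5.4

Let $e_t=\|\Gamma_t\|_{H_t^{-1}}^2$. Concavity of $\log\det$ gives $\alpha e_t\le\log\det H_t-\log\det H_{t-1}$. By Lemma 4.1,
$$\sum_te_t\le C\alpha^{-1}\log T.\tag{B.2}$$
Block $j$ of $\Lambda_t^\top+2\alpha\Gamma_t^\top\Xi_t$ has norm at most $C\rho^j$ and vanishes for $j\ge t$. Hence $\|G_t^{[j]}\|_{H_t^{-1}}\le C\rho^j\sqrt{e_t}$.

Let $\Delta_t=\Phi_t-\Phi^K$. By (3.4), $\Phi_{t+1}$ is the projection of $\Phi_t-H_t^{-1}G_t$ onto $\mathcal F$ in the norm $\|\cdot\|_{H_t}$. Therefore
$$\|\Phi_{t+1}-\Phi_t\|_{H_t}^2\le Ce_t,\qquad\|\Delta_{t+1}\|_{H_t}^2\le\|\Delta_t\|_{H_t}^2-2\langle G_t,\Delta_t\rangle+Ce_t.\tag{B.3}$$
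Since $\|\Delta_t\|_{H_t}^2=\|\Delta_t\|_{H_{t-1}}^2+\alpha\|\Gamma_t^\top\Delta_t\|_{\rm F}^2$ and $\|\Delta_1\|_{H_0}^2\le4R^2/\alpha$, telescoping gives
$$\sum_t\Big(\langle G_t,\Delta_t\rangle-\frac\alpha2\|\Gamma_t^\top\Delta_t\|_{\rm F}^2\Big)\le C\alpha^{-1}\log T.\tag{B.4}$$

Let $W_t=\hat\Delta_t-\Delta_t$. We have $\|\Gamma_t^\top\hat\Delta_t\|_{\rm F}^2\ge\frac12\|\Gamma_t^\top\Delta_t\|_{\rm F}^2-R^4\|W_t\|_{\rm F}^2$. The sum in the lemma thus exceeds the sum in (B.4) by at most
$$\sum_t\langle G_t,W_t\rangle+\alpha R^4\sum_t\|W_t\|_{\rm F}^2.\tag{B.5}$$

For $j<t$, we have $W_t^{[j]}=\Phi_{t-j}^{[j]}-\Phi_t^{[j]}$. Since $H_t\preceq(1+iR^4)H_{t-i}$, the first inequality in (B.3) gives
$$\|W_t^{[j]}\|_{H_t}\le C\sum_{i=1}^j\sqrt{i\,e_{t-i}}.$$
By the Cauchy–Schwarz inequality,
$$\sum_t\langle G_t,W_t\rangle\le C\sum_{j\ge1}\rho^j\sum_{i=1}^j\sqrt i\sum_{t>j}\sqrt{e_te_{t-i}}\le C\sum_te_t.$$

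For the second sum in (B.5), note that $\|W_t^{[j]}\|\le2\kappa\rho^j$ for all $t$ and $j$. Let $j_0=\lceil\log T/(1-\rho)\rceil$. The blocks with $j\ge t$ or $j\ge j_0$ contribute at most $C$ to $\sum_t\|W_t\|_{\rm F}^2$. Since $H_t\succeq\alpha^{-1}I$, the other blocks contribute at most
$$\sum_{j<j_0}j^2\sum_t\|\Phi_{t+1}-\Phi_t\|_{\rm F}^2\le Cj_0^3\,\alpha\sum_te_t\le C\log^4T.$$
Finally, $\alpha\log^4T\le C$. By (B.2), the quantity (B.5) is at most $C\alpha^{-1}\log T$. ∎

## C Proof of Lemma 5.5

Mollify the function $a\mapsto\max\{a,1/2\}$ with an even kernel supported in $[-1/4,1/4]$, and evaluate the result at $a=\|y\|$. This gives a smooth convex radial function $\omega_1$ on $\mathbb R^r$ that is constant for $\|y\|\le1/4$ and equals $\|y\|$ for $\|y\|\ge1$. Let
$$\omega_2(y)=20\,\omega_1(y/20),\qquad\omega_3(y)=\sqrt{1+\|y\|^2}.$$
For $i=1,2$, the function $\omega_i-\omega_3$ and all its derivatives are bounded, and
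$$\|\nabla(\omega_i-\omega_3)\|\le C\omega_3^{-2}\le C\omega_3^{-3/2},\qquad\nabla^2\omega_3\succeq\omega_3^{-3}I.\tag{C.1}$$

For $i=1,2$, let $\chi_i:\mathbb R^r\to[0,1]$ be smooth and radial, equal to $1$ for $\|x\|\le i+1$ and to $0$ for $\|x\|\ge i+2$. Set $\mu=\delta^{s-1}\le1$, and define the weights
$$\pi_3=\mu\chi_2^2,\qquad\pi_2=(1-\pi_3)\chi_1,\qquad\pi_1=(1-\pi_3)(1-\chi_1).$$
They are nonnegative, sum to one, and satisfy $\|\nabla\pi_i\|\le C\chi_2$. Let
$$\Psi(x,y)=\sum_{i=1}^3\pi_i(x)\omega_i(y)=\omega_3(y)+\sum_{i=1}^2\pi_i(x)(\omega_i-\omega_3)(y).$$
The second expression shows that each derivative of $\Psi$ of positive order is bounded uniformly in $\mu$.

We next bound the second derivative of $\mu\Psi$ in a direction $(a,b)$. Use the first expression for the $yy$ block and the second expression for the other blocks. With $\tau=\mu\chi_2(x)\omega_3(y)^{-3/2}\|b\|$, (C.1) bounds this derivative from below by
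$$\tau^2-C\tau\|a\|-C\|a\|^2\ge-2C_1\|a\|^2,$$
where $C_1$ does not depend on $\mu$. Thus $C_1\|x\|^2+\mu\Psi(x,y)$ is convex, and so is
$$h(y,u)=C_1\|y\|^2+\delta^{s+1}\,\Psi\big(y/\delta,(y+u)/\delta\big).$$
This function is nonnegative, and $h(\cdot,0)$ is even. Its derivatives of order $j\in\{2,\dots,s+1\}$ are bounded because $\delta^{s+1-j}\le1$.

To verify (5.2), let $\Psi_0(x,y)=(1-\chi_1(x))\omega_1(y)+\chi_1(x)\omega_2(y)$. Then
$$|\Psi-\Psi_0|=\pi_3|\omega_3-\Psi_0|\le C\mu\mathbf 1\{\|x\|\le4\}.$$
Let $|m|\le1/2$. If $\chi_1(x)<1$, then $\|(1+m)x\|\ge1$, where $\omega_1$ equals the norm. If $\chi_1(x)>0$, then $\|(1+m)x\|\le5$, where $\omega_2$ is constant. Hence
$$\Psi_0(x,(1+m)x)-\Psi_0(x,x)=m(1-\chi_1(x))\|x\|.$$
Since $\delta^{s+1}\mu=\delta^{2s}$, rescaling gives (5.2) with $\theta(y)=(1-\chi_1(y/\delta))\|y\|$. ∎

## D Proof of Theorem 4.6(a)

### D.1 Proof of Lemma 5.6

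We use the fact that the expectation of a convex function under $N(0,\Sigma)$ is nondecreasing in $\Sigma$, which follows from Jensen's inequality.

Assume that $\delta=\|K-K'\|>0$, since otherwise we can take $K''=K$. Let
$$x=\sum_{j\ge0}F_K^jw_{-j},\qquad x'=\sum_{j\ge0}F_{K'}^jw_{-j}$$
be the stationary states driven by the same noise. Set $z=L_Kx$, $z'=L_{K'}x'$, and $\bar z=(\bar x,\bar u)=(z+z')/2$.

Define $K''$ by $\mathbb E[\bar z\mid\bar x]=L_{K''}\bar x$. By stationarity and the argument for (5.1), the matrix $\bar X=\operatorname{Cov}(\bar x)$ satisfies $\bar X\succeq F_{K''}\bar XF_{K''}^\top+I$. Iterating gives $X_{K''}\preceq\bar X$. Thus $L_{K''}X_{K''}L_{K''}^\top\preceq\operatorname{Cov}(\bar z)$, whose trace is at most $R^2$. Hence $K''\in\mathcal K_R$, and
$$f(K'')\le\mathbb E\,c(\mathbb E[\bar z\mid\bar x])\le\tfrac12\mathbb E\,c(\mathbb E[z\mid\bar x])+\tfrac12\mathbb E\,c(\mathbb E[z'\mid\bar x]).\tag{D.1}$$

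We claim that $\operatorname{Cov}(x-x')\succeq C^{-1}\delta^2I$. Write $K'-K=\delta e$ for a unit row $e$, and note that
$$F_K^j-F_{K'}^j=\sum_{i<j}F_K^iB(K'-K)F_{K'}^{j-1-i}.$$
For every unit vector $a$, it follows that
$$\operatorname{Var}(a^\top(x-x'))\ge\delta^2\sum_{j=1}^d\Big\|\sum_{i<j}(a^\top F_K^iB)\,eF_{K'}^{j-1-i}\Big\|^2.$$
The pair $(F_K,B)$ is controllable, so there is a least $i\le d-1$ for which the scalar $a^\top F_K^iB$ is nonzero. The term with $j=i+1$ is then positive. The outer sum is therefore a positive continuous function of $(K,K',a,e)$ on a compact set, which proves the claim.

By the claim, Lemma 5.1, and $X_K\preceq R^2I$, there is a constant $\gamma>0$ with $\operatorname{Cov}(x\mid\bar x)\succeq2\gamma\delta^2X_K$. Hence $\mathbb E[z\mid\bar x]$ has covariance at most $(1-2\gamma\delta^2)\operatorname{Cov}(z)$. Since $c$ is convex, nonnegative, and zero at the origin,
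$$\mathbb E\,c(\mathbb E[z\mid\bar x])\le\mathbb E\,c\big(\sqrt{1-2\gamma\delta^2}\,z\big)\le(1-\gamma\delta^2)f(K).$$
The same bound holds for $z'$ and $K'$. Substituting both into (D.1) proves the lemma. ∎

### D.2 Regret of the Leader Algorithm

For $t\ge1$, the inequality $c_t(z-\nabla c_t(z))\ge0$ and smoothness give $\|\nabla c_t\|^2\le2c_t$. Thus $\sqrt{c_t}$ is $1$-Lipschitz. By Minkowski's inequality, for all $L,L'\in\mathbb R^{n\times d}$,
$$\Big|\sqrt{\mathbb E\,c_t(L\xi)}-\sqrt{\mathbb E\,c_t(L'\xi)}\Big|\le\|L-L'\|_{\rm F}.\tag{D.2}$$
The map $K\mapsto X_K$ is smooth on the open set of stabilizing gains, so it is Lipschitz on the compact set $\mathcal K_R$; see also Cai et al. (2019). The matrix square root is Lipschitz on $\{X\succeq I\}$. Hence $\sqrt{f_t}$ is $C$-Lipschitz on $\mathcal K_R$, and $0\le f_t\le R^2$ there.

Define
$$\mathcal L_t=\sum_{i=0}^tf_i,\qquad m_t=\mathcal L_t(K_{t+1}),\qquad a_t=f_t(K_{t+1}),\qquad\delta_t=\|K_{t+1}-K_t\|.$$
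The optimality of the leaders gives $\lambda\le m_0\le\lambda R^2$ and $a_t\le m_t-m_{t-1}\le R^2$ for $t\ge1$. Therefore, for every $K\in\mathcal K$,
$$\sum_{t=1}^Ta_t\le m_T\le\lambda R^2+\sum_{t=1}^Tf_t(K),\qquad\sum_{t=1}^T\frac{a_t}{m_t}\le\log\frac{m_T}{m_0}\le C\log T.\tag{D.3}$$

**Movement of the gains.** Apply Lemma 5.6 to $K_t$, $K_{t+1}$, and $c=\sum_{i=0}^tc_i$. Since $\mathcal L_t(K'')\ge m_t$ and $K_t$ minimizes $\mathcal L_{t-1}$,
$$2\gamma m_t\delta_t^2\le\mathcal L_t(K_t)-m_t\le f_t(K_t)-f_t(K_{t+1})\le C\delta_t\sqrt{a_t}+C\delta_t^2.$$
The constants here do not depend on $\lambda$. For sufficiently large $\lambda$, we obtain $\delta_t\le C\sqrt{a_t}/m_t\le C/\lambda$. By (D.3),
$$\sum_tm_t\delta_t^2\le C\log T.\tag{D.4}$$

**Tracking of the covariance.** Let $\varepsilon_t$ be the least number with $\pm(X_t-X_{K_t})\preceq\varepsilon_tX_{K_t}$. Then $\varepsilon_1\le1$. We have
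$$X_{t+1}-X_{K_t}=F_{K_t}(X_t-X_{K_t})F_{K_t}^\top,\qquad F_{K_t}X_{K_t}F_{K_t}^\top=X_{K_t}-I\preceq(1-R^{-2})X_{K_t}.$$
Also, $\pm(X_{K_t}-X_{K_{t+1}})\preceq C\delta_tX_{K_{t+1}}$. Hence, for sufficiently large $\lambda$,
$$\varepsilon_{t+1}\le(1-R^{-2})(1+C\delta_t)\varepsilon_t+C\delta_t\le\varrho\,\varepsilon_t+C\delta_t,\qquad\varrho=1-R^{-2}/2.$$
Fix such a $\lambda$. Unrolling the recursion and using $m_t\le(1+iR^2)m_{t-i}$ gives
$$\sqrt{m_t}\,\varepsilon_t\le C\sqrt t\,\varrho^t+C\sum_{i=1}^{t-1}\sqrt i\,\varrho^i\,\sqrt{m_{t-i}}\,\delta_{t-i}.$$
Young's convolution inequality and (D.4) then yield
$$\sum_tm_t\varepsilon_t^2\le C\log T.\tag{D.5}$$

**Total cost.** The vector $z_t$ has the law of $L_{K_t}X_t^{1/2}\xi$. By (D.2) and $m_t\ge1$,
$$\mathbb E\,c_t(z_t)\le\big(\sqrt{a_t}+C(\delta_t+\varepsilon_t)\big)^2\le a_t+\frac{a_t}{m_t}+Cm_t(\delta_t^2+\varepsilon_t^2).$$
For $K\in\mathcal K$, we have $\|\operatorname{Cov}(x_t^K)-X_K\|\le C\rho^{2t}$, so (D.2) gives $f_t(K)\le\mathbb E\,c_t(z_t^K)+C\rho^{2t}$. Summing over $t$ and applying (D.3)–(D.5), we conclude that $\mathrm{Reg}_T\le C\log T$. ∎
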